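# Ground track and singular arcs of optimal planetary landings with pointing and glide-slope constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what an optimal powered descent looks like from above. The vehicle has a varying mass, a throttle bounded away from zero, a pointing constraint of half-angle $\theta$ and a glide-slope constraint of angle $\gamma$, with $0<\theta,\gamma<\pi/2$. We assume that the cost penalizes time or fuel, that full thrust exceeds the initial weight, and that the initial state has an altitude margin and a nonzero angular momentum about the vertical of the target. We first prove that the bearing from the target, the heading and the thrust azimuth all rotate in one and the same direction, whatever the contacts with the glide-slope cone. The only possible exception is a last phase in which the thrust is fully tilted and then vertical. We deduce that every optimal control is Max-Min-Max if the cost is the fuel consumption or if $\theta+\gamma\le\pi/2$. This threshold is sharp: whenever $\theta+\gamma>\pi/2$, some vehicles have time-optimal singular arcs on an open set of initial states. The generic absence of singular arcs, conjectured by Leparoux, Hérissé and Jean, thus holds in the first two cases and fails in general.

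## 1 Introduction

A landing guidance law has to decide how hard to thrust and in which direction. The second decision is three-dimensional as soon as the velocity at ignition leaves the vertical plane through the vehicle and the target, as it usually does after a change of landing site. The vehicle must then turn while it brakes, and it must stay inside a glide-slope cone that narrows towards the target.

We use the standard model
$$\dot r=v,\qquad \dot v=\frac Tm u-g,\qquad \dot m=-q\|u\|, \tag{1}$$
with position $r\in\mathbb R^3$, velocity $v$, mass $m$, maximal thrust $T>0$, maximal flow rate $q>0$ and gravity $g=g_0e_z$. Much of the theory concerns the throttle $\|u\|$. Its bang-bang form is classical without state constraints [1, 2, 3], and it is also seen in the constrained solutions computed by convexification [4, 5]. The activation of the glide-slope and pointing constraints is studied in [6, 7]. Guidance laws for a quadratic cost were recently derived over flat ground and inside a pyramid [8, 9].

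The closest work is that of Leparoux, Hérissé and Jean [10]. They prove that with both constraints the throttle is Max-Min-Max or Max-Singular-Max. Over flat ground ($\gamma=0$) they find that a singular arc requires collinear horizontal position and velocity at ignition [10, Lemma 4.1]. They conjecture that singular arcs remain absent for generic initial states when $\gamma\ne0$ [10, Section 3.3].

Less is known about the direction $d=u/\|u\|$. Away from the cone, the primer vector that determines $d$ is affine in time [1], so the thrust azimuth is monotone. Each contact with the cone bends the primer vector, however, and the contact set is not known in advance. We ask whether these contacts can make an optimal landing turn first one way and then the other. To our knowledge this question has not been considered. Its answer also decides the conjecture.

Write $\bar a\in\mathbb R^2$ for the horizontal part of a vector $a$, write $a\wedge b=\det(a,b)$ in $\mathbb R^2$, and let $L=\bar r\wedge\bar v$. We call $t\mapsto\bar r(t)$ the *ground track*. The results concern the pinpoint landing with free final time stated below as Problem 1. Assumption 1 says that the cost penalizes time or fuel. Assumption 2 says that full thrust exceeds the initial weight and that a landing would also be possible from a lower altitude.

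**Theorem 1.1.** *Under Assumptions 1 and 2, consider an optimal trajectory on $[0,t_f]$ with $L(0)>0$. There exists $t_*\in[0,t_f]$ such that, on $[0,t_*)$, the direction $d$ is continuous and:*

1. *$L>0$ and $\bar r\wedge\bar d<0$, so the vehicle moves counterclockwise around the target with decreasing angular momentum;*
2. *$\bar v\wedge\bar d>0$, so the ground track always curves to the left;*
3. *the polar angle of $\bar d$ is nondecreasing, and it is strictly increasing if $t_*=t_f$.*

*If $t_*<t_f$, then $t_*$ is either $0$ or a time of contact with the cone. Moreover there is then $t_b\in(t_*,t_f]$ such that $d_z=\cos\theta$ on $(t_*,t_b)$, while $d=e_z$ and $\bar r=0$ on $(t_b,t_f)$.*

**Remark 1.1.** The case $L(0)<0$ follows by reflection. In the last phase the thrust is tilted only to reduce its vertical component, and the optimality conditions leave its azimuth free. This exception cannot be removed (Remark 4.1).

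**Theorem 1.2.** *Under Assumptions 1 and 2, let $L(0)\neq0$. Suppose that the cost does not depend on $t_f$, or that $\theta+\gamma\le\pi/2$. Then every optimal control is Max-Min-Max: there exist $0\le t_1\le t_2\le t_f$ such that, almost everywhere, $\|u\|=u_{min}$ on $[t_1,t_2]$ and $\|u\|=u_{max}$ elsewhere.*

The condition $\theta+\gamma\le\pi/2$ means that the pointing cone is contained in the glide-slope cone. It cannot be weakened.

**Theorem 1.3.** *Let the cost be $t_f$.*

1. *For all $\theta,\gamma\in(0,\pi/2)$ with $\theta+\gamma>\pi/2$, there exist a vehicle and a nonempty open set of initial states $(r_0,v_0,m_0)$ with the following property. Each of these states satisfies Assumption 2 and $L(0)>0$, and admits a globally optimal control with $u_{min}<\|u\|<u_{max}$ on an interval.*
2. *For any given vehicle whose full thrust exceeds its empty weight, and any $\theta\in(0,\pi/2)$, such an open set exists when $\gamma$ is close enough to $\pi/2$.*

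Section 2 states the problem and gives optimality conditions that remain informative at the apex of the cone. Section 3 proves Theorems 1.1 and 1.2 and gives a weaker form of Theorem 1.1 under further constraints. Section 4 proves Theorem 1.3. Two technical proofs are deferred to the Appendix.

## 2 Problem statement

### 2.1 Formulation

Fix $0<u_{min}<u_{max}$, an empty mass $m_e>0$ and angles $\theta,\gamma\in(0,\pi/2)$. We write $r=(\bar r,z)$, $X=(r,v,m)$ and
$$\tau=\tan\gamma,\qquad \kappa=\cos\theta,\qquad c=T/q .$$
The set of allowed thrust directions is $\mathcal D=\{d:\|d\|=1,\ d_z\ge\kappa\}$. The glide-slope cone is $K=\{h\ge0\}$, where $h(r)=z-\tau\|\bar r\|$. For $\bar r\ne0$, the vector $n=\nabla h(r)=(-\tau\bar r/\|\bar r\|,1)$ satisfies $\langle n,r\rangle=h(r)$, and $\langle n,\cdot\rangle\geq0$ on $K$.

**Problem 1.** Minimize $\ell(t_f,m(t_f))$, with $t_f$ free, over the solutions of (1) such that
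$$X(0)=(r_0,v_0,m_0),\qquad r(t_f)=v(t_f)=0,\qquad m(t_f)\ge m_e,$$
$$u_{min}\le\|u\|\le u_{max},\qquad u/\|u\|\in\mathcal D,\qquad h(r)\ge0 .$$

**Assumption 1.** The cost $\ell$ is $C^1$, with $\partial_t\ell\ge0\ge\partial_m\ell$, and these two derivatives never vanish together.

**Assumption 2.** $Tu_{max}>m_0g_0$, and for some $\delta>0$ there is an admissible trajectory from $(r_0-\delta e_z,v_0,m_0)$.

**Remark 2.1.** The second part of Assumption 2 is generic. It holds in the interior of the set of states from which landing is possible, and it fails for at most one such state on each line parallel to $e_z$. It implies $h(r_0)>0$.

**Remark 2.2.** Under these assumptions an optimal trajectory has $r(t)\neq0$ for $t<t_f$. Otherwise $\pm v(t)\in K$, so $v(t)=0$, and stopping at $t$ would lower the cost. Hence $n$ is defined at every *contact time*, that is, every $t<t_f$ with $h(r(t))=0$.

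As in [4, 5], we also use *relaxed controls*. These are pairs $(\alpha,u)$ with $u_{min}\le\alpha\le u_{max}$, $\|u\|\le\alpha$ and $u_z\ge\kappa\alpha$, the mass equation being $\dot m=-q\alpha$. The next lemma is proved in the Appendix.

**Lemma 2.1.** *Suppose that a relaxed trajectory satisfies $h(r)>0$ on an open interval $J$. Then $\bar u$ can be modified on $J$ so that $\|u\|=\alpha$ and $h(r)>0$ on $J$. The state is unchanged outside $J$, and its change on $J$ can be made uniformly small.*

### 2.2 Optimality conditions

The usual maximum principle [11, Chapter 9] can be satisfied trivially here, by a measure concentrated at $t_f$. This kind of degeneracy is well known [12]. The following version excludes it and is proved in the Appendix. Throughout the paper, $s=t_f-t$ is the time to go.

**Proposition 2.2.** *Under Assumptions 1 and 2, consider an optimal trajectory. There exist a nonnegative measure $\mu$ on $[0,t_f)$, carried by the contact times and satisfying $\int s^2d\mu<\infty$, and functions $(q_r,p_v,p_m)$ on $[0,t_f)$ such that:*

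1. *$q_r(t)=q_r(0)-\int_{[0,t)}n\,d\mu$, $\ \dot p_v=-q_r$ and $\dot p_m=T\langle p_v,u\rangle/m^2$;*
2. *for a.e. $t$, $u(t)$ maximizes $\langle q_r,v\rangle+\langle p_v,\frac Tmu-g\rangle-qp_m\|u\|$ over the control set, and the maximum is a constant $H$;*
3. *as $t\to t_f$, $s^2q_r\to0$, $sp_v\to0$ and $p_m$ has a limit $p_m(t_f)\ge0$;*
4. *$H\ge0$, and $H=0$ if $\ell$ does not depend on $t_f$;*
5. *$p_v$ does not vanish identically on any interval $(t',t_f)$.*

Write $p_v=(\bar p,p_z)$ and
$$\varphi(t)=\max_{d\in\mathcal D}\langle p_v(t),d\rangle,\qquad \Psi=\frac Tm\varphi-qp_m .$$
The direction $d(t)$ attains this maximum, which is solved as in [10, Lemma 3.1].

- If $\bar p\neq0$, the maximizer is unique and continuous in $p_v$. It is $p_v/\|p_v\|$ when this vector lies in $\mathcal D$, and $(\sin\theta\,\bar p/\|\bar p\|,\kappa)$ otherwise.
- If $\bar p=0$, then $d=e_z$ when $p_z>0$, and $d_z=\kappa$ when $p_z<0$.

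The throttle is $u_{max}$ where $\Psi>0$ and $u_{min}$ where $\Psi<0$. Since $\varphi-\langle p_v,d(t)\rangle$ is minimal at $t$, we have almost everywhere
$$\dot\varphi=-\langle q_r,d\rangle,\qquad \dot\Psi=\frac Tm\dot\varphi. \tag{2}$$

The next lemma is essentially [10, Proposition 3.2 and Lemma 3.7]. We include a short proof.

**Lemma 2.3.** *The function $\varphi$ is convex. If it is constant on an open interval on which $\bar p\ne0$, then $d$ is constant on that interval.*

*Proof.* Let $t_0\in(0,t_f)$. We claim that, for some maximizer $d_0$ at $t_0$, the function $\langle p_v,d_0\rangle$ is convex near $t_0$. This is clear if $t_0$ is not a contact time. Otherwise $\langle n(t_0),r\rangle$ is minimal at $t_0$, so $\langle n(t_0),\ddot r\rangle\ge0$ on a set of positive measure in each neighbourhood of $t_0$. On this set $\langle n(t_0),d\rangle\ge m_eg_0/(Tu_{max})$. A limit $d_0$ of such directions is a maximizer at $t_0$ with $\langle n(t_0),d_0\rangle>0$. The claim follows from $\ddot p_v=n\mu$.

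Thus the continuous function $\varphi$ has a local supporting line at every point, so it is convex. If $\varphi$ is constant near $t_0$, the convex function $\langle p_v,d_0\rangle$ is maximal at $t_0$, hence constant near $t_0$. Then $d_0$ is the maximizer near $t_0$. ∎

By (2) and Lemma 2.3, $\Psi$ is strictly decreasing, then constant, then strictly increasing, each part being possibly empty. The control is therefore Max-Min-Max unless $\Psi$ vanishes on an interval, which is called a *singular arc*.

## 3 General results

In Sections 3.1 to 3.3, Assumptions 1 and 2 hold and we fix an optimal trajectory with $L(0)>0$.

### 3.1 A monotone matrix

Set $\nu=\tau\mu/\|\bar r\|$. The horizontal equations are
$$\dot{\bar p}=-\bar q_r,\qquad d\bar q_r=\bar r\,d\nu,\qquad \dot{\bar v}=\lambda\bar p\ \text{ where }\bar p\ne0, \tag{3}$$
with $\lambda>0$ and $\lambda\|\bar p\|\le Tu_{max}/m_e$. We put $\lambda=0$ where $\bar p=0$. Define the $2\times2$ matrix
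$$M=-\big(\bar p\,\bar v^{\top}+\bar q_r\,\bar r^{\top}\big),$$
and let $a^\perp$ denote the rotation of $a\in\mathbb R^2$ by $\pi/2$.

**Lemma 3.1.** *For every $t<t_f$,*
$$M(t)=\int_t^{t_f}\lambda\,\bar p\,\bar p^{\top}dt'+\int_{[t,t_f)}\bar r\,\bar r^{\top}d\nu. \tag{4}$$
*In particular $M$ is symmetric and positive semidefinite. Moreover*
$$\langle M\bar r^\perp,\bar r^\perp\rangle=-L\,\bar r\wedge\bar p,\qquad \langle M\bar v^\perp,\bar v^\perp\rangle=L\,\bar v\wedge\bar q_r,\qquad \det M=-L\,\bar p\wedge\bar q_r. \tag{5}$$

*Proof.* By (3), $dM=-\lambda\bar p\bar p^{\top}dt-\bar r\bar r^{\top}d\nu$. Since $\bar v=O(s)$ and $\bar r=O(s^2)$, Point 3 of Proposition 2.2 gives $M\to0$ at $t_f$. This proves (4). The identities (5) follow from the definition of $M$ and from $\langle a^\perp,b\rangle=a\wedge b$. ∎

The symmetry of $M$ is the Noether integral associated with rotations about the vertical. Identities like (4) are classical for linear Hamiltonian systems and fourth-order equations [13, 14]. Here they apply to the nonlinear problem because only the signs of $\lambda$ and $\nu$ matter.

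### 3.2 Variations of $L$

Let $t_*\in[0,t_f]$ be the smallest time such that $\bar p=0$ on $[t_*,t_f)$. By (3), $\mu=0$ on $(t_*,t_f)$. If $0<t_*<t_f$, then $t_*\in\operatorname{supp}\nu$, since otherwise $\bar p$ would be affine, hence zero, near $t_*$. In that case $t_*$ is a contact time.

For $t_0<t_*$, formula (4) shows that $M(t_0)$ and $M(t_0^+)$ are nonzero. If $\bar p(t_0)=0$, the one-sided derivatives of $\bar p$ at $t_0$ are therefore nonzero. In all cases there is $C>0$ such that
$$|t-t_0|\le C\|\bar p(t)\|\quad\text{for $t$ near }t_0. \tag{6}$$
The zeros of $\bar p$ in $[0,t_*)$ are thus isolated, and $\dot{\bar v}=\lambda\bar p$ a.e. on this interval. By (5),
$$\frac{d}{dt}L^2=-2\lambda\langle M\bar r^\perp,\bar r^\perp\rangle\le0\quad\text{a.e. on }[0,t_*). \tag{7}$$

We must exclude that $L$ reaches zero too early. This is a backward uniqueness statement, and it needs care because $\lambda$ is not known to be integrable. For a unit vector $e\in\mathbb R^2$, let $r_e,v_e,p_e$ be the components of $\bar r,\bar v,\bar p$ along $e$.

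**Lemma 3.2.** *$L(t)>0$ for every $t\le t_*$ with $t<t_f$.*

*Proof.* Suppose that $L(t_0)=0$ at such a time, so that $t_0>0$. We first find a unit vector $e$ and a time $t_1\le t_*$, with $t_1<t_f$, such that
$$r_e(t_1)=v_e(t_1)=0,\qquad p_e=0\ \text{ on }[t_1,t_f). \tag{8}$$

- If $t_*=t_f$, take $e\in\ker M(t_0)$, which exists by (5). Then (4) gives $p_e=0$ on $[t_0,t_f)$. Hence $\ddot r_e=0$ and $r_e=0$ on this interval, and we take $t_1=t_0$.
- If $t_*<t_f$, then $L(t_*)=0$ by (7), and $\bar r(t_*)\neq0$. We take $t_1=t_*$ and $e\perp\bar r(t_*)$.

Now let $t_1\geq 0$ be the smallest time satisfying (8) for this $e$. It is positive because $L(0)\ne0$. For $t<t_1$, set
$$N(t)=\max_{[t,t_1]}|r_e|,\qquad I(t)=\int_{[t,t_1]}(t'-t)\,d\nu(t').$$
By (3) and (8), $p_e(t)=-\int_{[t,t_1]}(t'-t)r_e\,d\nu$, so $|p_e|\le NI$.

We also have $I\le C\|\bar p\|$ near $t_1$, for some constant $C$. If $t_1<t_*$, this follows from (6), since $I=O(t_1-t)$. If $t_1=t_*$, it follows from
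$$-\langle\bar p(t),\bar r(t_*)\rangle=\int_{[t,t_*]}(t'-t)\langle\bar r(t'),\bar r(t_*)\rangle\,d\nu\ \ge\ \tfrac12\|\bar r(t_*)\|^2I(t).$$
Therefore $|\ddot r_e|=\lambda|p_e|\le C'N$ a.e. near $t_1$, and $N(t)\le C'(t_1-t)^2N(t)$. So $r_e$ and $p_e$ vanish on a left neighbourhood of $t_1$, which contradicts its minimality. ∎

**Lemma 3.3.** *If $t_*<t_f$, then $p_z$ is affine on $[t_*,t_f]$ and $p_z(t_*)<0\le p_z(t_f)$. In particular $\varphi$ and $\Psi$ are strictly increasing on this interval.*

*Proof.* On this interval $p_v=p_ze_z$ is affine, and it is not identically zero by Point 5 of Proposition 2.2.

Suppose that $p_z(t_f)<0$. Then $\Psi(t_f)<0$, so $\ddot z=Tu_{min}\kappa/m-g_0$ near $t_f$. This function is strictly increasing, and $z\geq0$ has a double zero at $t_f$, so $\ddot z(t_f)>0$. It follows that
$$H=p_z(t_f)\ddot z(t_f)-qu_{min}p_m(t_f)<0,$$
a contradiction. Hence $p_z(t_f)\ge0$.

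If $p_z(t_*)\ge0$, the thrust is vertical on $(t_*,t_f)$. Then $\bar r=0$ on this interval, which contradicts $L(t_*)>0$. The last assertion follows from $\varphi=\max(p_z,\kappa p_z)$ and (2). ∎

*Proof of Theorem 1.1.* Let $t<t_*$. We claim that the first two quantities in (5) are positive. This is clear if $M(t)$ is definite, since $L(t)>0$.

Otherwise $M(t)$ has rank one. Let $e$ span its kernel. By (4), $p_e=0$ on $[t,t_f)$, so $r_e$ is affine on $[t,t_*]$. If $t_*=t_f$, this forces $r_e=0$ and $L(t)=0$, which is impossible. So $t_*<t_f$, and (4) gives $r_e(t_*)=0$ because $t_*\in\operatorname{supp}\nu$. Since $L(t_*)>0$, the slope $v_e$ is nonzero. Thus $r_e(t)\neq0$ and $v_e(t)\ne0$, which means that neither $\bar r(t)^\perp$ nor $\bar v(t)^\perp$ lies in the kernel. The claim is proved. We have also shown that $M$ is definite on $[0,t_f)$ when $t_*=t_f$.

Consequently $\bar r\wedge\bar p<0$ on $[0,t_*)$. In particular $\bar p\ne0$, so $d$ is continuous and $\bar d$ is a positive multiple of $\bar p$. This gives Point 1.

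Next, $\frac d{dt}(\bar v\wedge\bar p)=-\bar v\wedge\bar q_r<0$. Moreover $\bar v\wedge\bar p\to0$ as $t\to t_*$, by Point 3 of Proposition 2.2 if $t_*=t_f$. This gives Point 2.

Point 3 follows from $\bar p\wedge\dot{\bar p}=\det M/L$. Finally, if $t_*<t_f$, let $t_b$ be the zero of $p_z$ given by Lemma 3.3. Then $d_z=\kappa$ on $(t_*,t_b)$, and $d=e_z$ on $(t_b,t_f)$, where consequently $\bar r=0$. ∎

### 3.3 Results on singular trajectories

The thrust direction is constant on a singular arc, so Theorem 1.1 leaves little room for one. The remaining case is a contact at $t_*$ followed by full thrust until touchdown.

**Lemma 3.4.** *If $0<t_*<t_f$ and $\Psi(t_*)\ge0$, then $H>0$ and $\theta+\gamma>\pi/2$.*

*Proof.* By Lemma 3.3, the throttle is $u_{max}$ on $(t_*,t_f)$. Using (2) and $Tu_{max}>mg_0$, we get
$$u_{max}\Psi(t_f)\ge g_0\big(\varphi(t_f)-\varphi(t_*)\big)>g_0p_z(t_f).$$
Hence $H=u_{max}\Psi(t_f)-g_0p_z(t_f)>0$.

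Set $s_b=t_f-t_b$, $s_c=t_f-t_*$ and $\eta=m(t_f)/(qu_{max})$. For $s<s_c$ the thrust acceleration is $a(s)=c/(\eta+s)$. Define
$$y_1=\ln\frac{\eta+s_b}{\eta},\qquad y_2=\ln\frac{\eta+s_c}{\eta+s_b}>0,\qquad y=y_1+y_2 .$$
Scale the multipliers so that $p_z=s_b-s$ for $s<s_c$. By (2), $u_{max}(\Psi(t_f)-\Psi(t_*))=c(y_1+\kappa y_2)$. Also $u_{max}\Psi(t_f)\le cs_b/\eta$, because $p_m(t_f)\ge0$. Therefore
$$\kappa y_2\le e^{y_1}-1-y_1, \tag{9}$$
and in particular $y_1>0$.

Assume now that $\theta+\gamma\le\pi/2$, that is, $\tau\sin\theta\le\kappa$. The function $f(s)=\langle n(t_*),r(t_f-s)\rangle$ is nonnegative and has double zeros at $0$ and $s_c$. It satisfies
$$f''=a-g_0\ \text{ on }(0,s_b),\qquad -g_0\le f''\le2\kappa a-g_0\ \text{ on }(s_b,s_c).$$
The double zero at $s_c$ requires $2\kappa a(s_c)\geq g_0$. Together with Assumption 2, this gives $g_0\le k\,a(s_c)$, where $k=\min(1,2\kappa)$. Thus $0=f(s_c)\ge cP(s_c)$, with
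$$P(\sigma)=\int_0^{s_b}\frac{\sigma-s}{\eta+s}\,ds-\frac{k\sigma^2}{2(\eta+\sigma)} .$$
We reach a contradiction by showing that $P(s_c)>0$.

*Case 1: $y_1\ge k/2$.* Then $P'>y_1-k/2\ge0$, and $P(s_b)>0$ since $k\leq 1$.

*Case 2: $y_1<k/2$.* Then $e^{y_1}-1-y_1\le\frac34y_1^2$, and (9) gives $y_2\le3y_1^2/(2k)<y_1$. Hence $y_2<y/2$ and $y<1$.

By Chebyshev's integral inequality, the integral in $P(s_c)$ is at least $(s_c-s_b/2)y_1$. By concavity of the logarithm, $s_b/s_c\le y_1/y$. Finally $s_c/(\eta+s_c)=1-e^{-y}\le y-y^2/3$. Combining these three facts,
$$\frac{2y}{s_c}P(s_c)\ \ge\ y_1(2y-y_1)-ky\Big(y-\frac{y^2}3\Big)=(1-k)y^2+\frac{k y^3}{3}-y_2^2 .$$
If $k\le3/4$, the right-hand side is positive because $y_2^2<y^2/4$. If $k>3/4$, then $y_2\le2y_1^2$, so
$$y_2^2\le2y_1^2y_2\le\frac{8y^3}{27}<\frac{y^3}3\le(1-k)y^2+\frac{ky^3}3,$$
and it is again positive. ∎

*Proof of Theorem 1.2.* By reflection we may assume $L(0)>0$. Suppose that $\Psi=0$ on an open interval $J$. Then $\varphi$ is constant on $J$, so $J\subset(0,t_*)$ by Lemma 3.3. By Lemma 2.3, $d$ is constant on $J$, and Point 3 of Theorem 1.1 gives $t_*<t_f$. By convexity $\dot\varphi\ge0$ after $J$, so $\Psi(t_*)\ge0$. Lemma 3.4 now gives $H>0$ and $\theta+\gamma>\pi/2$, which contradicts either hypothesis of the theorem. ∎

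**Corollary 3.5.** *Under the hypotheses of Theorem 1.2, if $Tu_{min}(\kappa+\tau\sin\theta)<m_eg_0$, then $t_*=t_f$ or $t_*=0$.*

*Proof.* Otherwise $\Psi(t_*)<0$ by Lemma 3.4. Near $t_*$ we then have $\|u\|=u_{min}$ and $d_z=\kappa$, so $\langle n(t_*),\ddot r\rangle<0$. This is impossible, since $\langle n(t_*),r\rangle$ is minimal at $t_*$. ∎

The Mars lander of [10, Section 5], with $\theta=45^\circ$ and $\gamma=5^\circ$, satisfies this inequality: the two sides are about $3820$ N and $5580$ N. For this vehicle, under Assumptions 1 and 2 and with $L(0)\neq0$, an optimal landing either turns one way until touchdown or is fully tilted from ignition until its thrust becomes vertical or it lands.

### 3.4 Ground track when considering further constraints

For relaxed controls, the same matrix shows that turning both ways is never necessary. The next statement uses neither optimality nor Assumptions 1 and 2.

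**Proposition 3.6.** *Consider a relaxed trajectory with $r(t_f)=v(t_f)=0$ and $L(0)>0$. There is a planar curve $\rho\in W^{2,\infty}$, with the same position and velocity as $\bar r$ at $0$ and at $t_f$, such that almost everywhere*
$$\|\rho^{(j)}\|\le\|\bar r^{(j)}\|\ \ (j=0,1,2),\qquad \rho\wedge\dot\rho\ge0,\qquad \rho\wedge\ddot\rho\le0,\qquad \dot\rho\wedge\ddot\rho\ge0 .$$

*Proof.* For $N\ge1$, let $\rho_N$ minimize the convex coercive functional
$$\int_0^{t_f}\Big(\|\ddot\rho\|^2+N\sum_{j=0}^2\big(\|\rho^{(j)}\|-\|\bar r^{(j)}\|\big)_+^2\Big)dt$$
among the $H^2$ curves with the given end data. Its Euler–Lagrange equation is a linear system
$$\ddot\rho_N=p/c_2,\qquad \dot p=c_1\dot\rho_N-w,\qquad \dot w=c_0\rho_N,$$
with bounded scalar coefficients $c_0,c_1\ge0$ and $c_2\ge1$. As in Lemma 3.1,
$$-\big(p\dot\rho_N^{\top}+w\rho_N^{\top}\big)(t)=\int_t^{t_f}\big(pp^{\top}/c_2+c_1\dot\rho_N\dot\rho_N^{\top}+c_0\rho_N\rho_N^{\top}\big)dt' .$$

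Suppose that this matrix has a kernel vector $e$ at some $t<t_f$. Then the $e$-component of the solution vanishes on $[t,t_f]$, hence everywhere by uniqueness, which contradicts $L(0)>0$. So the matrix is definite. The identities (5), with $(p,w)$ in place of $(\bar p,\bar q_r)$, give $\rho_N\wedge\dot\rho_N>0$, then $\rho_N\wedge p<0$ and $\frac d{dt}(\dot\rho_N\wedge p)<0$. As $\dot\rho_N(t_f)=0$, the three sign conditions hold for $\rho_N$.

The minimum is at most $\int\|\ddot{\bar r}\|^2$, so a subsequence converges weakly in $H^2$ and strongly in $C^1$. The sign conditions pass to the limit. The norm bounds follow from the weak lower semicontinuity of the penalty. ∎

Replacing $\bar r$ by $\rho$ while keeping $z$, $m$ and $\alpha$ gives a relaxed trajectory with the same final time and mass. It is never farther from the axis and never faster than the original one. Hence, if $L(0)>0$ and the relaxed problem has an optimal solution, it has one that satisfies these sign conditions throughout the flight. This holds for any final cost, and it remains true with a speed limit or with any terrain constraint $z\ge b(\|\bar r\|)$, $b$ nondecreasing.

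## 4 Specific results for the minimum time problem

Lemma 3.4 indicates where to look for a counterexample. We construct trajectories that reach the cone along a singular arc, and then use full thrust, first fully tilted and then vertical.

### 4.1 A family of singular trajectories

Given $\eta,s_b>0$, define $s_c>s_b$ by the equality case of (9):
$$\kappa\ln\frac{\eta+s_c}{\eta+s_b}=\frac{s_b}\eta-\ln\Big(1+\frac{s_b}\eta\Big). \tag{10}$$
Let $a(s)=c/(\eta+s)$. Define the altitude profile $\zeta\in C^1[0,s_c]$ by $\zeta(0)=\zeta'(0)=0$ and
$$\zeta''=a-g_0\ \text{ on }(0,s_b),\qquad \zeta''=\kappa a-g_0\ \text{ on }(s_b,s_c).$$
On $[s_b,s_c]$, let $\chi=3x^2-2x^3$ with $x=(s-s_b)/(s_c-s_b)$. For a constant $\varrho\ge0$, set
$$f_0(s)=\zeta(s)-\varrho\int_{s_b}^s(s-s')a(s')\,ds',\qquad f=(1-\chi)f_0 .$$
We need the following conditions, which are open in $(\eta,s_b)$:
$$qu_{max}\eta>m_e,\qquad a(s_c)>g_0,\qquad f_0>0\ \text{ and }\ |\zeta''-f''|<\tau\sin\theta\;a\ \text{ on }[s_b,s_c]. \tag{11}$$

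**Lemma 4.1.** *If $\theta+\gamma>\pi/2$, then (11) can be satisfied for some vehicle. For a given $\theta$ and a given vehicle with $Tu_{max}>m_eg_0$, it can be satisfied when $\gamma$ is close enough to $\pi/2$.*

*Proof.* For the first assertion, take $\eta=e^{-y}$ and $s_b=1-\eta$, with $y$ large. By (10), $R=\eta+s_c$ satisfies $\ln R=(e^y-1-y)/\kappa$. Put $\varepsilon_0=y/\ln R$ and $\varrho=\kappa+\varepsilon_0$.

Suppose first that $c=1$ and $g_0=0$. Then
$$f_0'=\varepsilon_0\ln\frac R{\eta+s},\qquad 0<f_0\le y+\varepsilon_0R .$$
Since $|\chi'|\le\frac3{2(R-1)}$ and $|\chi''|\le\frac6{(R-1)^2}$, we get
$$\frac{|f''|}{a}\le\varepsilon_0+\frac{3\varepsilon_0R}{R-1}+\frac{6R(y+\varepsilon_0R)}{(R-1)^2}.$$
The right-hand side tends to $0$ as $y\to\infty$. Fix $y$ so that it is smaller than $\tau\sin\theta-\kappa$, which is positive by hypothesis. The last three conditions in (11) then hold. They depend on $(c,g_0)$ only through $g_0/c$, so they persist for the actual $g_0$ when $c$ is large. It remains to take $T=cq$ and $m_e<qu_{max}\eta$.

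For the second assertion, take $\varrho=0$ and $m_e<qu_{max}\eta<Tu_{max}/g_0$. As $s_b\to0$, we have $s_c-s_b=O(s_b^2)$, $\zeta'(s_b)>0$ and $\zeta(s_b)\sim(c/\eta-g_0)s_b^2/2$. So the first three conditions hold for small $s_b$. The last one holds once $\tau$ is large. ∎

Assume (11). We now define a trajectory depending on seven parameters $(\eta,s_b,\beta,\varepsilon,t_c,a_1,a_2)$, with $\varepsilon,t_c>0$. Put $e=(\cos\beta,\sin\beta)$, $t_f=t_c+s_c$ and $t_b=t_f-s_b$.

*On $[t_c,t_f]$*, take $\alpha=u_{max}$, $m=qu_{max}(\eta+s)$ and $z=\zeta(s)$. Take $\bar r=0$ for $s\le s_b$, and
$$\bar r=\frac{\zeta-f}{\tau}\,e+\varepsilon\chi\,(s_c-s)\,e^\perp\qquad\text{for }s_b\le s\le s_c .$$
For small $\varepsilon$, (11) gives $\|\ddot{\bar r}\|<a\sin\theta$, so this is a relaxed trajectory. On $[s_b,s_c]$ we have $\zeta^2-(\zeta-f)^2\ge\zeta f$, which is bounded below by a positive multiple of $(s_c-s)^2$. Hence $h(r)>0$ on $(t_c,t_f)$ for small $\varepsilon$. Lemma 2.1, applied on $(t_c,t_b)$, turns the control into an ordinary one. At $t_c$ the trajectory is tangent to the cone, and $L(t_c)=\varepsilon\zeta(s_c)/\tau>0$.

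*On $[0,t_c]$*, integrate (1) backward from $X(t_c)$ with
$$d=(-\sin\theta\,e,\ \kappa),\qquad T\|u\|/m=a_1+a_2t .$$
Since $f''(s_c)>0$, (11) implies $a(s_c)(\kappa+\tau\sin\theta)>g_0$. Choose $a_2=0$ and $a_1$ slightly below $a(s_c)$. Just before $t_c$ the throttle is then strictly between its bounds, and
$$\frac{d^2}{dt^2}h(r)(t_c^-)=a_1(\kappa+\tau\sin\theta)-g_0-O(\varepsilon^2)>0$$
for small $\varepsilon$. Choose $t_c$ so small that these two properties hold on $[0,t_c]$, and that $L(0)>0$ and $Tu_{max}>m_0g_0$. Then $h(r)>0$ on $[0,t_c)$.

All these conditions persist on a small open set $\Pi\subset\mathbb R^7$ of parameters. Each point of $\Pi$ thus defines an initial state and an admissible trajectory with $u_{min}<\|u\|<u_{max}$ on $[0,t_c)$.

### 4.2 Global optimality

**Lemma 4.2.** *Consider one of these trajectories. Any admissible trajectory $\tilde X$ with the same initial state and with $\tilde t_f\le t_f$ satisfies $\tilde t_f=t_f$, $\tilde m(t_f)=m(t_f)$, and $\tilde z=z$ on $[t_c,t_f]$.*

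*Proof.* Extend $\tilde X$ to $[0,t_f]$ by hovering at the origin. This respects the pointing constraint and the upper throttle bound. The lower bounds on the throttle and on the mass will not be used.

Set $W(t)=\int_0^tTu_z/m$, and define $\tilde W$ likewise. The final conditions give $\tilde W(t_f)=W(t_f)$ and $\int_0^{t_f}\tilde W=\int_0^{t_f}W$.

Let $n=n(t_c)=(-\tau e,1)$. The pointing constraint implies $\langle n,\tilde u\rangle\le(1+\tau\tan\theta)\tilde u_z$, and equality holds for $u$ on $[0,t_c]$. Integrating twice,
$$0\le\langle n,\tilde r(t_c)-r(t_c)\rangle\le(1+\tau\tan\theta)\int_0^{t_c}(\tilde W-W).$$
It follows that
$$\int_{t_c}^{t_f}\tilde W\le\int_{t_c}^{t_f}W. \tag{12}$$

We now prove the opposite inequality. Let $\tilde\eta=\tilde m(t_f)/(qu_{max})$ and $\eta_0=m_0/(qu_{max})$. Then $\tilde m(t_f-s)\le qu_{max}(\tilde\eta+s)$. Moreover $d\tilde W/dt$ lies between $-\kappa c\,\frac d{dt}\ln\tilde m$ and $-c\,\frac d{dt}\ln\tilde m$. Hence
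$$\tilde W(t_f-s)\ge F(\tilde\eta,s):=\max\Big\{\kappa c\ln\frac{\eta_0}{\tilde\eta+s},\ \ W(t_f)-c\ln\Big(1+\frac s{\tilde\eta}\Big)\Big\}. \tag{13}$$
For the constructed trajectory, (13) is an equality on $[0,s_c]$. Indeed $W$ equals the second term for $s\le s_b$ and the first for $s\ge s_b$.

Let $\Phi(\tilde\eta)=\int_0^{s_c}F(\tilde\eta,s)\,ds$. The second term in (13) is the larger one exactly when $s/\tilde\eta<Y(\tilde\eta)$, where
$$(1-\kappa)\ln\big(1+Y(\tilde\eta)\big)=W(t_f)/c+\kappa\ln(\tilde\eta/\eta_0).$$
The function $Y$ is strictly increasing, and $Y(\eta)=s_b/\eta$. Differentiating under the integral and substituting $s=\tilde\eta x$, we find
$$\frac{\Phi'(\tilde\eta)}c=\int_0^{s_c/\tilde\eta}\frac{x\,\mathbf 1_{x<Y(\tilde\eta)}-\kappa\,\mathbf 1_{x>Y(\tilde\eta)}}{1+x}\,dx .$$
This vanishes at $\tilde\eta=\eta$ by (10). For $\tilde\eta<\eta$, the range where the integrand is positive is smaller and the range where it is negative is larger, so $\Phi'<0$. For $\tilde\eta>\eta$, either the reverse holds or the negative range is empty, so $\Phi'>0$. Thus $\eta$ is the unique minimizer of $\Phi$, and
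$$\int_{t_c}^{t_f}\tilde W\ge\Phi(\tilde\eta)\ge\Phi(\eta)=\int_{t_c}^{t_f}W .$$

By (12), both inequalities are equalities. So $\tilde\eta=\eta$ and $\tilde W=W$ on $[t_c,t_f]$. Then $\tilde z=z>0$ on $[t_c,t_f)$, which forces $\tilde t_f=t_f$. ∎

*Proof of Theorem 1.3.* By Lemmas 4.1 and 4.2, the constructed trajectories exist in both situations and are time-optimal. The map from $\Pi$ to the initial states is continuous. We show that it is injective.

Suppose that two parameter values give the same initial state. By Lemma 4.2 they have the same $t_f$, the same $\eta$, and the same altitude on $[t_c,t_f]$. The last discontinuity of $\ddot z$ determines $s_b$, hence $s_c$ and $t_c$. The values $z(t_c)$ and $v_z(t_c)$ then determine $a_1$ and $a_2$. Finally,
$$\bar r_0+t_c\bar v_0=\Big(\frac{\zeta(s_c)}\tau+\tan\theta\int_0^{t_c}W\Big)e$$
determines $e$, hence $\beta$, and $\varepsilon=\langle\bar v_0,e^\perp\rangle$.

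By Brouwer's invariance of domain, the image of $\Pi$ is open in $\mathbb R^7$. Landing is possible from each of its points, so they all have the altitude margin required in Assumption 2. ∎

**Remark 4.1.** Since the inequalities in (11) are strict, the horizontal motion can be completed slightly before $t_b$. The remaining time can be spent on a small clockwise loop. After applying Lemma 2.1, this gives a time-optimal landing along which $L$ changes sign. The last phase in Theorem 1.1 is therefore a real exception.

**Remark 4.2.** The examples of Lemma 4.1 use either a very large mass ratio or a very steep cone. They show that the threshold $\theta+\gamma=\pi/2$ is exact, and they do not suggest that singular arcs are common for present landers. We make no claim about initial states with $L(0)=0$.

## A Appendix

*Proof of Lemma 2.1.* Let $b=(\alpha^2-u_z^2)^{1/2}$, and let $e(t)$ be a measurable unit vector parallel to $\bar u$. Then $u$ is a convex combination of the two ordinary controls $u^\pm=(\pm be,u_z)$.

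Lyapunov's convexity theorem states that, for an integrable $\mathbb R^N$-valued function $F$ and a measurable weight $0\le w\le1$, there is a set $A$ with $\int_AF=\int wF$. On any interval we may therefore replace $u$ by a control with values $u^\pm$ that has the same integrals $\int u/m$ and $\int tu/m$. This leaves the state unchanged at both ends of the interval, and changes it inside by at most a constant times the length.

Apply this on each interval of a locally finite partition of $J$, fine enough to keep $h(r)>0$. ∎

For Proposition 2.2 we use the classical abstract multiplier rule (see [15]) in the following form. Let $\mathcal C$ be a convex subset of a Banach space, and let $\mathcal K$ be a closed convex cone with nonempty interior in a Banach space $\mathcal Y$. Let $G$ and $E$ be $C^1$ maps near $\hat\xi\in\mathcal C$, with values in $\mathcal Y$ and $\mathbb R^N$, such that $G(\hat\xi)\in\mathcal K$ and $E(\hat\xi)=0$. Suppose that no $\xi\in\mathcal C$ near $\hat\xi$ satisfies $E(\xi)=0$ and $G(\xi)\in\operatorname{int}\mathcal K$. Then there is a nonzero pair $(y^*,\omega)\in\mathcal Y^*\times\mathbb R^N$ such that $y^*\ge0$ on $\mathcal K$, $y^*(G(\hat\xi))=0$, and
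$$y^*\big(G'(\hat\xi)\delta\xi\big)-\langle\omega,E'(\hat\xi)\delta\xi\rangle\le0\qquad\text{for all }\delta\xi\in\mathcal C-\hat\xi .$$

*Proof of Proposition 2.2.*

*Step 1: multipliers.* Use the variable $\sigma=s/t_f\in[0,1]$. Let $\mathcal C\subset\mathbb R^2\times L^\infty$ be the set of all $\xi=(t_f,m_f,\alpha,u)$ such that $(\alpha,u)$ is a relaxed control. Integrate the dynamics backward from $(0,0,m_f)$ and put $Z=r/\sigma^2$. This function belongs to the space $C_b$ of bounded continuous $\mathbb R^3$-valued functions on $(0,1]$. With $\hat\ell$ the optimal cost, define
$$E(\xi)=X|_{t=0}-(r_0,v_0,m_0),\qquad G(\xi)=\big(\hat\ell-\ell(t_f,m_f),\ m_f-m_e,\ Z\big),$$
and let $\mathcal K=\mathbb R_+^2\times\{Z\in C_b:\ Z(\sigma)\in K\text{ for all }\sigma\}$. Both maps are $C^1$ near the optimal point.

By Lemma 2.1, a point with $E=0$ and $G\in\operatorname{int}\mathcal K$ would give an admissible trajectory of lower cost. So the rule applies. It gives $(\lambda_0,\lambda_1,\Lambda,\omega)\ne0$, with $\lambda_0,\lambda_1\ge0$, $\Lambda\geq0$ on $K$-valued functions and $\Lambda(Z)=0$, such that every linearized variation satisfies
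$$-\lambda_0\,\delta\ell+\lambda_1\,\delta m_f+\Lambda(\delta Z)-\langle\omega,\delta X(0)\rangle\le0. \tag{14}$$

*Step 2: no multiplier at the apex.* On functions that tend to $0$ as $\sigma\to0$, $\Lambda$ is represented by a finite vector measure $\Lambda_1$. Extend $\Lambda_1$ to $C_b$ by integration and set $\Lambda_2=\Lambda-\Lambda_1$. Multiplying by cutoff functions that concentrate at $\sigma=0$ shows that $\Lambda_1$ and $\Lambda_2$ are both nonnegative on $K$-valued functions. Hence both vanish at $Z$.

The density of $\Lambda_1$ with respect to its total variation therefore lies in the dual cone of $K$ and is orthogonal to $r\neq0$. Thus $\Lambda_1(\delta Z)=\int\langle n,\delta r\rangle d\mu$, where $\mu\ge0$ is carried by the contact times and $\int s^2d\mu<\infty$.

Now vary the control to $(u_{max},u_{max}e_z)$ on $\{\sigma<\epsilon\}$, keeping $t_f$ and $m_f$. As $\sigma\to0$,
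$$Z+\delta Z\to b\,e_z,\qquad b=\tfrac12t_f^2\,(Tu_{max}/m_f-g_0)>0 .$$
So $\Lambda_2(\delta Z)=b\,\Lambda_2(e_z)$ for every $\epsilon$. As $\epsilon\to0$, $\delta Z$ stays bounded and tends to $0$ pointwise, and $\delta X(0)\to0$. Then (14) gives $\Lambda_2(e_z)\le0$. Since $e_z$ is interior to $K$, we conclude that $\Lambda_2=0$.

*Step 3: Points 1 to 4.* Define $(q_r,p_v,p_m)$ by Point 1, with initial value $\omega$. Since $\int s^2d\mu<\infty$, dominated convergence gives $s^2q_r\to0$ and $sp_v\to0$. By Fubini's theorem, $s\|q_r\|$ and $\|p_v\|$ are integrable, so $p_m(t_f)$ exists.

Let $H(t)$ be the value at $u(t)$ of the expression in Point 2. Integrate the differential of $\langle q_r,\delta r\rangle+\langle p_v,\delta v\rangle+p_m\delta m$ over $[0,t_f)$, using $\delta r=O(s^2)$ and $\delta v=O(s)$. This turns (14) into
$$\int_0^{t_f}\Big(\frac Tm\langle p_v,\delta u\rangle-qp_m\delta\alpha\Big)dt+\big(\lambda_1-\lambda_0\partial_m\ell-p_m(t_f)\big)\delta m_f+\Big(\frac1{t_f}\int_0^{t_f}H\,dt-\lambda_0\partial_t\ell\Big)\delta t_f\le0 .$$
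The maximization condition follows, hence (2), and the coefficients of $\delta m_f$ and $\delta t_f$ vanish.

Thus $H=\max_\alpha(\alpha\Psi)+\langle q_r,v\rangle-g_0p_z$ almost everywhere. The first term is locally Lipschitz, with derivative $\|u\|\dot\Psi=-T\langle q_r,u\rangle/m$. It follows that $dH=-\langle n,v\rangle d\mu$, which is zero because $\langle n,v\rangle=0$ at contact times. So $H$ is constant, and
$$H=\lambda_0\,\partial_t\ell\ge0,\qquad p_m(t_f)=\lambda_1-\lambda_0\,\partial_m\ell\ge0. \tag{15}$$

*Step 4: Point 5.* Suppose that $p_v=0$ near $t_f$. There $H=-q\|u\|p_m(t_f)$. By (15), $H=p_m(t_f)=0$, and Assumption 1 gives $\lambda_0=\lambda_1=0$. Moreover
$$p_v(t)=\int_{[t,t_f)}(t'-t)\,n(t')\,d\mu(t').$$
If $\mu=0$, all the multipliers vanish, which is excluded. So $\mu\neq0$, and we let $t_1=\max\operatorname{supp}\mu<t_f$. On $[0,t_1)$ we have $\varphi\geq p_z>0$, hence $p_m<0$, $\Psi>0$ and $\|u\|=u_{max}$.

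Translate the trajectory of Assumption 2 upward by $\delta$. If it ends before $t_1$, continue it with full vertical thrust. We obtain a trajectory $\tilde X$ from $(r_0,v_0,m_0)$ with $\tilde r-\delta e_z\in K$ and $\tilde m\ge m$ on $[0,t_1]$. Therefore
$$0<\delta\,\mu([0,t_1])\le\int\langle n,\tilde r-r\rangle\,d\mu=\int_0^{t_1}\Big(\frac T{\tilde m}\langle p_v,\tilde u\rangle-\frac Tmu_{max}\varphi\Big)dt\le0,$$
a contradiction. ∎
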